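# ON SUFFICIENT CONDITIONS FOR AN ABSOLUTE MINIMUM WITH A KROTOV FUNCTION OF SOBOLEV CLASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khrustalev's sufficient conditions use a locally Lipschitz function $\varphi(t,y)$, $y\in\mathbb R^n$, that is continuously differentiable outside a closed null set. We replace it by a continuous Sobolev function with $\varphi_y\in L^p_{\rm loc}$, $1\le p<\infty$, satisfying Krotov's inequality almost everywhere. Take the class of problems with an open state domain, dynamics with a given concave modulus of continuity $\omega$ in the state, and running cost with an arbitrary such modulus. The conditions remain sufficient throughout this class if and only if at least one of the integrals $\int_0^1 r^{n-1}\omega^{-p}\,dr$, $\int_0^1\omega^{-1}\,dr$ diverges. For $\omega=r^\alpha$, $0<\alpha<1$, and $p<n/\alpha$, sufficiency is restored if $\varphi$ has modulus $o(r^{1-\alpha}/\log(1/r))$ in the state, and $o$ cannot be replaced by $O$. An exact criterion is also found for state constraints satisfying a cone or power cusp condition.

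We study the minimization of the functional

$$I(y,u)=\int_{t_0}^{t_1}f^0(t,y,u)\,dt+F(y_0,y_1),\qquad y_0=y(t_0),\quad y_1=y(t_1),\tag{1}$$

subject to

$$\dot y=f(t,y,u)\ \text{ a.e.},\qquad (t,y(t))\in B,\qquad u(t)\in Q(t,y(t)).\tag{2}$$

Here $B\subset[t_0,t_1]\times\mathbb R^n$, and the sets $Q(t,y)\subset\mathbb R^d$ are nonempty. A *process* is a pair satisfying (2) with $y$ Lipschitz, $u$ bounded and measurable, and $f^0(t,y(t),u(t))$ summable. We write $D$ for the set of processes with $y_0\in B_0$, $y_1\in B_1$, where $\{t_i\}\times B_i\subset B$.

Following Krotov [2], associate with a function $\varphi(t,y)$ the expressions

$$R=\varphi_t+\varphi_y\cdot f-f^0,\qquad \Phi=F(y_0,y_1)+\varphi(t_1,y_1)-\varphi(t_0,y_0).$$

If $\varphi$ is smooth and $R\le\mu(t)$, then $I$ is bounded below on $D$ by

$$l=\inf_{B_0\times B_1}\Phi-\int_{t_0}^{t_1}\mu(t)\,dt,\tag{3}$$

so any sequence along which $I\to l$ is minimizing. For open $B$ and continuous data, Khrustalev [1] showed that the inequality $R\le\mu$ may be ignored on a closed null set, provided $\varphi$ is locally Lipschitz and is continuously differentiable outside that set. We determine how far the Lipschitz condition can be weakened in the Sobolev scale when an arbitrary null set is ignored.

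Non-Lipschitz functions are admitted in [3–5], but there the dynamics are differentiable in the state and the exceptional sets are of a special kind, for instance countably rectifiable of codimension one in [5]. The nonsmooth theories [6–8] impose a generalized inequality at every point. For locally Lipschitz $\varphi$ and continuous data, such an inequality follows from the one holding almost everywhere; see [8]. For Lipschitz dynamics with fixed $Q$, Sobolev functions can be handled by the commutator lemma of [9], and we do not claim that case as new. Linear equations with Osgood fields are studied in [10] (the continuity equation), [11] (transport in one dimension, and log-Lipschitz fields in several) and [12] (divergence-free fields). Below, the dimension is arbitrary, nothing is assumed about the divergence, trajectories may be nonunique, and $Q$ may be nonconvex and depend on the state.

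Theorem 1 gives the sufficient conditions, Theorems 2 and 3 show their exactness, and Theorem 4 treats sets $B$ with boundary. Exactness always refers to classes of problems. We do not assert that every problem has a function $\varphi$ for which $l=\inf_D I$.

## 1. Basic lemma

A *modulus* is a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes exactly at $0$. The letter $C$ denotes constants that may change from line to line.

**Definition 1.** The problem *has modulus* $\omega$ if for every compact $K\subset B$ and every $N$ there are a number $N'\ge N$ and a modulus $\eta$ with the following property. Whenever $(t,y),(t,z)\in K$, $u\in Q(t,y)$ and $|u|\le N$, some $v\in Q(t,z)$ with $|v|\le N'$ satisfies

$$|f(t,z,v)-f(t,y,u)|\le N'\omega(|y-z|),\qquad f^0(t,z,v)-f^0(t,y,u)\le\eta(|y-z|).$$

This holds, for example, if $Q$ is a fixed closed set, $f^0$ is continuous, and $f$ has modulus $C\omega$ in $y$ on compact sets. The definition requires no continuity in $t$.

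**Definition 2.** Let $1\le p\le\infty$. A continuous function $\varphi$ on $B$, given together with a summable function $\mu(t)$, is a *Krotov function of class* $p$ if:

1) $\varphi\in W^{1,1}_{\rm loc}(\operatorname{int}B)$, and $\varphi_t\in L^1(K\cap\operatorname{int}B)$, $\varphi_y\in L^p(K\cap\operatorname{int}B)$ for every compact $K\subset B$;

2) at almost every $(t,y)\in\operatorname{int}B$ one has $R(t,y,u)\le\mu(t)$ for all $u\in Q(t,y)$.

In Lemmas 1–5 we fix a problem with modulus $\omega$, a Krotov function of class $p$, and a process $(y,u)$. We also fix an interval $[t',t'']\subset(t_0,t_1)$ and a bounded open set $U\subset\mathbb R^n$ with $0\in\overline U$. We assume that for $t\in[t',t'']$ the point $(t,y(t)+x)$ lies in $B$ when $x\in\overline U$, and in $\operatorname{int}B$ when $x\in U$. As in [1], we translate the trajectory, and put

$$\psi(t,x)=\varphi(t,y(t)+x)-\int_{t_0}^t\big[f^0(s,y(s),u(s))+\mu(s)\big]\,ds .$$

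Our aim is the inequality

$$\psi(t'',0)\le\psi(t',0).\tag{4}$$

The map $(t,x)\mapsto(t,y(t)+x)$ is bi-Lipschitz and preserves measure. Hence $\psi$ is continuous on $[t',t'']\times\overline U$, belongs to $W^{1,1}((t',t'')\times U)$, and has $\psi_x\in L^p$. By the chain rule, for almost all $(t,x)$ and all $v\in Q(t,y(t)+x)$,

$$\psi_t+\psi_x\cdot\big[f(t,y(t)+x,v)-\dot y(t)\big]\le f^0(t,y(t)+x,v)-f^0(t,y(t),u(t)).\tag{5}$$

We use the following theorem of Fefferman and Shvartsman [13, Theorem 1.1]. *Assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. If the restriction to every set of at most $2^n$ points has a selection with Lipschitz constant at most $L$, then there is a selection on the whole space with Lipschitz constant at most $c(n)L$.*

**Lemma 1.** *There are a constant $C_0$ and a modulus $\eta$ such that, for almost every $t\in[t',t'']$, some field $b=b^t:\mathbb R^n\to\mathbb R^n$ satisfies*

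$$b(0)=0,\quad |b(x)-b(\tilde x)|\le C_0\,\omega(|x-\tilde x|),\quad \psi_t+\psi_x\cdot b\le\eta(|x|)\ \text{ for a.e. }x\in U.\tag{6}$$

**Proof.** Put $\nu=2^n$ and $N_0=\sup|u|$. Apply Definition 1 to the compact set $\{(t,y(t)+x):t\in[t',t''],\,x\in\overline U\}$, $\nu$ times in succession. This gives numbers $N_0\le\dots\le N_\nu$ and moduli $\eta_1,\dots,\eta_\nu$. Set $\eta=\sum\eta_i$ and $L=\nu N_\nu$.

Fix a time $t$ at which (2) holds and (5) holds for almost all $x$. For $x\in\overline U$ let $S(x)$ consist of the vectors

$$w=f(t,y(t)+x,v)-\dot y(t),\qquad v\in Q(t,y(t)+x),$$

for which $|w|\le L\omega(|x|)$ and the right side of (5) is at most $\eta(|x|)$.

Take at most $\nu$ points of $\overline U$, adjoin $0$, and connect them by a spanning tree of least total length. The path between two vertices $x,\tilde x$ has at most $\nu$ edges. None of these is longer than $|x-\tilde x|$, since otherwise exchanging it for the edge $x\tilde x$ would shorten the tree.

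Assign the control $u(t)$ to the root $0$, and pass controls along the edges by Definition 1. The resulting vectors satisfy $w(x)\in S(x)$ and $|w(x)-w(\tilde x)|\le L\omega(|x-\tilde x|)$. In particular, every $S(x)$ is nonempty.

The quoted theorem therefore applies to the closed convex hulls of the sets $S(x)$, with the metric $\omega(|x-\tilde x|)$. Let $b$ be the selection it provides. Since $S(0)=\{0\}$, we have $b(0)=0$. The last inequality in (6) follows from (5), because it is preserved under convex combinations and limits. Finally, extend each coordinate of $b$ to $\mathbb R^n$ by McShane's formula. ∎

We shall use $b^t$ at one time $t$ only in each estimate, so its measurability in $t$ is not needed.

## 2. Optimality conditions

It follows from (6) that almost everywhere

$$\psi_t\le C_0\,\omega(|x|)\,|\psi_x|+\eta(|x|).\tag{7}$$

**Lemma 2.** *If $1/\omega(|x|)\notin L^p(U)$, then (4) holds.*

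**Proof.** Suppose that $\psi(t'',0)-\psi(t',0)=2\delta>0$. For almost every $x$ the function $\psi(\cdot,x)$ is absolutely continuous. Integrating (7) and using the continuity of $\psi$, we obtain

$$\frac{\delta}{\omega(|x|)}\le C_0\int_{t'}^{t''}|\psi_x(t,x)|\,dt$$

for almost all sufficiently small $x\in U$. The right side belongs to $L^p(U)$, and $1/\omega(|x|)$ is bounded outside any neighborhood of $0$. This contradicts the hypothesis. ∎

Let $\varrho\ge0$ be a smooth even function of integral one supported in the unit ball, and let $\varrho_r=r^{-n}\varrho(\cdot/r)$.

**Lemma 3.** *Suppose $\int_0^1dr/\omega(r)=\infty$. Let $E\subset U$ be a closed ball, and let $\chi\in C^1([t',t'']\times E)$ satisfy*

$$\chi_t\ge C_0\,\omega(|x|)\,|\chi_x|+\eta(|x|).$$

*If $\psi\le\chi$ for $t=t'$ and for $x\in\partial E$, then $\psi\le\chi$ on $[t',t'']\times E$.*

**Proof.** For $\delta>0$ the function $w=(\psi-\chi-\delta)_+$ vanishes near $\partial E$. Extend it by zero outside $E$. The function $m(t)=\int w\,dx$ is absolutely continuous, and $m(t')=0$.

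By (6), for almost every $t$ we have $w_t\le-b\cdot w_x$ almost everywhere in $x$. With $b_r=b*\varrho_r$, this gives for every $r>0$

$$m'(t)\le\int(b_r-b)\cdot w_x\,dx+\int w\operatorname{div}b_r\,dx\le C\omega(r)\Big(\|w_x(t,\cdot)\|_1+\frac{m(t)}r\Big).$$

Where $m(t)>0$, choose $r=m(t)$. Then

$$m'(t)\le C\big(1+\|w_x(t,\cdot)\|_1\big)\,\omega(m(t)).$$

The coefficient is summable in $t$, so Osgood's lemma yields $m\equiv0$. Let $\delta\to0$. ∎

**Lemma 4.** *If $0\in U$ and $\int_0^1dr/\omega(r)=\infty$, then (4) holds.*

**Proof.** Let $k$ be a smooth nondecreasing function equal to $0$ on $(-\infty,-1]$ and to $\max\psi-\min\psi$ on $[0,\infty)$. Given $\delta>0$, choose a ball $E=\{|x|\le\rho\}\subset U$ on which $\eta(|x|)\le\delta$ and $\psi(t',x)\le\psi(t',0)+\delta$. Put

$$\chi=\psi(t',0)+\delta+\delta(t-t')+k\Big(C_0(t-t')-\int_{|x|}^{\rho}\frac{dr}{\omega(r)}\Big).\tag{8}$$

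The last term vanishes near $x=0$, so $\chi\in C^1$. Moreover, $\chi_t-C_0\omega(|x|)|\chi_x|=\delta$, and $\psi\le\chi$ for $t=t'$ and on $\partial E$. Lemma 3 gives $\psi(t'',0)\le\psi(t',0)+\delta(1+t''-t')$, and $\delta$ is arbitrary. ∎

The next proof uses a dyadic product estimate of the kind found in [14, 15]. The dyadic sum need not converge here, but the summability of $\psi_x$ allows us to stop it after logarithmically many terms.

**Lemma 5.** *Let $0\in U$ and $\omega(r)=r^\alpha$, $0<\alpha<1$. Suppose that $|\psi(t,x)-\psi(t,\tilde x)|\le\sigma(r)$ for $|x-\tilde x|\le r$, where*

$$\sigma(r)=o\Big(\frac{r^{1-\alpha}}{\log(1/r)}\Big),\qquad r\to0.\tag{9}$$

*Then (4) holds.*

**Proof.** Take $\varepsilon<1/2$ so small that $\{|x|\le3\varepsilon\}\subset U$. Fix a time $t$ for which (6) holds and $\psi(t,\cdot)\in W^{1,1}(U)$, and put $G=\varrho_\varepsilon b$. Since $b(0)=0$,

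$$\|G\|_1\le C\varepsilon^\alpha,\qquad |G(x)-G(\tilde x)|\le C\varepsilon^{-n}|x-\tilde x|^\alpha .$$

Let $S_j$ denote convolution with $\varrho_{r_j}$, where $r_j=2^{-j}\varepsilon$. As $G$ is supported in $\{|x|\le\varepsilon\}$, we have

$$\|(S_{j+1}-S_j)G\|_1\le Cr_j^\alpha,\qquad \|G-S_j^2G\|_\infty\le C\varepsilon^{-n}r_j^\alpha .$$

Also $|S_j\psi_x|\le C\sigma(r_j)/r_j$ for $|x|\le2\varepsilon$. Write

$$G=S_0^2G+\sum_{j<J}(S_{j+1}+S_j)(S_{j+1}-S_j)G+(G-S_J^2G).$$

Pair this with $\psi_x$, and in every term except the last move the outer convolution onto $\psi_x$. We obtain

$$\Big|\int G\cdot\psi_x\,dx\Big|\le C\sum_{j=0}^Jr_j^{\alpha-1}\sigma(r_j)+C\varepsilon^{-n}r_J^\alpha\,\|\psi_x(t,\cdot)\|_1 .$$

Choose $J=\lceil(n/\alpha)\log_2(1/\varepsilon)\rceil$, so that $\varepsilon^{-n}r_J^\alpha\le\varepsilon^\alpha$. By (9) the terms of the sum are uniformly $o(1/\log(1/\varepsilon))$, so the sum tends to zero with $\varepsilon$. Multiplying (6) by $\varrho_\varepsilon$ and integrating, we find

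$$\int\varrho_\varepsilon(x)\,[\psi(t'',x)-\psi(t',x)]\,dx\le(t''-t')\big(\eta(\varepsilon)+o(1)\big)+C\varepsilon^\alpha\|\psi_x\|_{L^1}.$$

Let $\varepsilon\to0$. ∎

**Theorem 1.** *Let $B$ be open in $[t_0,t_1]\times\mathbb R^n$, let the problem have modulus $\omega$, and let $\varphi$ be a Krotov function of class $p$. Assume one of the following:*

(a) *$p=\infty$, or $\displaystyle\int_0^1\frac{r^{n-1}}{\omega(r)^p}\,dr=\infty$;*

(b) *$\displaystyle\int_0^1\frac{dr}{\omega(r)}=\infty$;*

(c) *$\omega(r)=r^\alpha$ with $0<\alpha<1$, and on each compact subset of $B$ the modulus of continuity of $\varphi$ in $y$, taken uniformly in $t$, satisfies (9).*

*Then along every process the function*

$$t\mapsto\varphi(t,y(t))-\int_{t_0}^t\big[f^0(s,y(s),u(s))+\mu(s)\big]\,ds\tag{10}$$

*is nonincreasing, and $I\ge l$ on $D$. In particular, every sequence in $D$ along which $I\to l$ minimizes $I$ on $D$.*

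**Proof.** Near any time in $(t_0,t_1)$ we may take for $U$ a small ball centered at $0$. Lemmas 2, 4 and 5 give (4) in cases (a), (b) and (c), respectively. Thus (10) is locally nonincreasing in $(t_0,t_1)$. Being continuous, it is nonincreasing on $[t_0,t_1]$. Comparison of its end values gives $I\ge\Phi(y_0,y_1)-\int\mu\,dt\ge l$. ∎

**Remark 1.** The argument for $p=\infty$ contains the theorem of [1], whose continuity assumptions differ slightly from Definition 1. Suppose $f$, $f^0$ and $Q$ are continuous, and $u$ is continuous on $[t',t'']$. By compactness, $v$ can be chosen in (5) so that the bracket and the right side tend to zero with $x$, uniformly in $t$. This gives (7) with some moduli, which is all that Lemma 2 uses. Finitely many jumps of $u$ are harmless because (10) is continuous.

In [1], endpoints lying in the exceptional set are omitted from the infimum in (3). For continuous $F$ this gives the same number when the remaining endpoints are dense. Some such proviso is needed there, since an isolated optimal endpoint can always be added to the exceptional set.

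## 3. Exactness of the integral conditions

Call a Krotov function *misleading* if some element of $D$ satisfies $I=l$ but does not minimize $I$.

All our counterexamples are obtained as follows. Let $[t_0,t_1]=[0,1]$, and let $b(t,y)$ be a continuous field with modulus $C\omega$ in $y$. Suppose a continuous function $\varphi$ satisfies condition 1) of Definition 2, and

$$\varphi_t+\varphi_y\cdot b\le0\ \text{ a.e.},\qquad h:=\varphi(1,y^*(1))-\varphi(0,y^*(0))>0\tag{11}$$

for some solution $y^*$ of $\dot y=b$ in $B$. Take

$$f=b,\quad f^0=u,\quad Q=[0,h],\quad F=0,\quad B_0=\{y^*(0)\},\quad B_1=\{y^*(1)\},\quad\mu=0 .$$

This problem has continuous data and modulus $\omega$. Since $I(y^*,h)=h=l$ and $I(y^*,0)=0$, the function $\varphi$ is misleading.

**Theorem 2.** *Let $\omega$ be a modulus and $1\le p<\infty$, and suppose both integrals in* (a) *and* (b) *converge. Then some problem on $B=[0,1]\times\mathbb R^n$ with continuous data and modulus $\omega$ has a misleading Krotov function of class $p$.*

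**Proof.** Put

$$b(y)=\omega(|y|)\frac y{|y|},\quad b(0)=0,\qquad \varphi=t-\int_0^{|y|}\frac{dr}{\omega(r)} .$$

For $|y|\ge|z|>0$, concavity of $\omega$ gives

$$|b(y)-b(z)|\le\omega(|y-z|)+\omega(|z|)\min\{2,|y-z|/|z|\}\le3\,\omega(|y-z|).$$

Convergence of the integral in (b) makes $\varphi$ continuous and locally absolutely continuous on lines. Convergence of the integral in (a) means that $|\varphi_y|=1/\omega(|y|)$ belongs to $L^p_{\rm loc}$. For $y\ne0$ we have $\varphi_t+\varphi_y\cdot b=0$. Thus (11) holds with $y^*\equiv0$. ∎

For $\omega=r^\alpha$, $0<\alpha<1$, the exact condition is therefore $p\ge n/\alpha$, with the endpoint included.

## 4. Exactness of the logarithmic condition

For $\omega=r^\alpha$ the function just constructed has modulus of order $r^{1-\alpha}$. To show that the logarithm in (9) is necessary, we need an example with infinitely many scales. Producing a mean effect from products of rapid oscillations is an idea familiar from convex integration; see [16] for transport equations. In our case the inequality must hold pointwise almost everywhere.

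We begin in one space dimension.

**Lemma 6.** *Let $0<\alpha<1$ and $0<\varepsilon<1$. There is $\lambda\ge1$ such that the following holds for every sufficiently large integer $\Lambda$, with $r_j=\Lambda^{-j}$ and $\tau_j=r_j^{1-\alpha}$. On $\mathbb R\times\mathbb R$ there exist a bounded continuous function $b(t,y)$, $\alpha$-Hölder in $y$ uniformly in $t$, and smooth functions $G_j$, $\zeta_j$ $(j\ge1)$ with $0\le\zeta_j\le1$, such that for $X=\partial_t+b\,\partial_y$:*

(i) *$|XG_j-\zeta_j|\le\varepsilon$;*

(ii) *$|G_j|+r_j|\partial_yG_j|\le C\tau_j$ and $\tau_j|X\zeta_j|+r_j|\partial_y\zeta_j|\le C$, with $C$ independent of $j$;*

(iii) *for every $t$, every integer $k$ and every finite set $J$ of indices,*

$$\operatorname{meas}\{y\in[k,k+1):\ \zeta_j(t,y)<1/2\text{ for all }j\in J\}\le(10\lambda/\Lambda)^{|J|}.$$

**Proof.** Choose a smooth $1$-periodic function $a$ with $0\le a\le1$ that vanishes near the integers and satisfies $\bar a:=\int_0^1(1-a^2)\,dt\le\varepsilon/4$. Let $\Gamma=\int_0^\pi(\sin x)^{-\alpha}dx$. Choose first $T>0$ and then $\lambda\ge1$ so that

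$$\Gamma\max|a'|/T\le\varepsilon/4,\qquad \exp(4T\lambda^{\alpha-1})\le1+\varepsilon/4,\qquad 4\lambda^{-\alpha}\le\varepsilon/4 .$$

Let $\Lambda$ be so large that $\theta:=\lambda/\Lambda\le1/10$, $\Lambda^{-\alpha}\le1/2$ and $\Lambda^{\alpha-1}\le1/2$. Define the smooth $2\pi$-periodic functions

$$s(\xi)=\frac{\sin\xi}{(\sin^2\xi+\theta^2)^{(1-\alpha)/2}},\qquad q(\xi)=\int_0^\xi\frac{\sin x\,dx}{(\sin^2x+\theta^2)^{(1+\alpha)/2}},$$

$$z(\xi)=s(\xi)q'(\xi)=\frac{\sin^2\xi}{\sin^2\xi+\theta^2}.$$

They satisfy $|s|\le1$, $|s'|\le\theta^{\alpha-1}$, $|q|\le\Gamma$ and $|q'|\le\theta^{-\alpha}$.

We construct by induction smooth functions $b_j$ with

$$|b_j|\le r_j^\alpha,\qquad|\partial_yb_j|\le2\lambda^{\alpha-1}/\tau_{j+1}.\tag{12}$$

Suppose $b_i$ is known for $i<j$. Then $b_{<j}=\sum_{i<j}b_i$ has Lipschitz constant at most $4\lambda^{\alpha-1}/\tau_j$ in $y$. On each time interval $[kT\tau_j,(k+1)T\tau_j)$, $k\in\mathbb Z$, let $\xi_j$ solve

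$$\partial_t\xi_j+b_{<j}\,\partial_y\xi_j=0,\qquad\xi_j(kT\tau_j,y)=y/r_j .$$

By Gronwall's inequality, $\kappa_j:=r_j\partial_y\xi_j$ satisfies $|\kappa_j-1|\le\varepsilon/4$. With $a_j(t)=a(t/(T\tau_j))$, put

$$b_j=r_j^\alpha a_j\,s(\xi_j),\qquad \zeta_j=1-a_j^2+a_j^2\,z(\xi_j),$$

$$G_j=\tau_ja_j\,q(\xi_j)+\int_0^t(1-a_j^2-\bar a)\,dt .$$

These functions are smooth, because $a_j$ vanishes near the times at which $\xi_j$ is reset. Since $\theta r_j=\lambda r_{j+1}$, we have $|\partial_yb_j|\le2(\theta r_j)^{\alpha-1}=2\lambda^{\alpha-1}/\tau_{j+1}$. This proves (12).

Set $b=\sum b_j$. The series converges uniformly, and

$$|b(t,y)-b(t,\tilde y)|\le C\sum_jr_j^\alpha\min\{1,|y-\tilde y|/r_j\}\le C|y-\tilde y|^\alpha .$$

The tail $b_{>j}=\sum_{i>j}b_i$ is bounded by $2r_{j+1}^\alpha$, and $X\xi_j=(b_j+b_{>j})\kappa_j/r_j$. Consequently

$$XG_j-\zeta_j=\tau_ja_j'\,q(\xi_j)-\bar a+a_j^2z(\xi_j)(\kappa_j-1)+r_j^{-\alpha}a_j\,q'(\xi_j)\,\kappa_j\,b_{>j}.$$

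Each of the first three terms is at most $\varepsilon/4$ in absolute value. The fourth is bounded by $4(\theta\Lambda)^{-\alpha}=4\lambda^{-\alpha}\le\varepsilon/4$. This proves (i).

The integral in $G_j$ is $T\tau_j$-periodic, hence bounded by $T\tau_j$. Together with $|a_j'|+|X\xi_j|\le C/\tau_j$ and $|\partial_y\xi_j|\le2/r_j$, this gives (ii).

For (iii), fix $t$ and partition the line into half-open intervals with ends in $r_j\mathbb Z$, called intervals of rank $j$. If $\zeta_j<1/2$, then $|\sin\xi_j|<\theta$, and so $\operatorname{dist}(\xi_j,\pi\mathbb Z)<2\theta$. On an interval of rank $j$ the function $\xi_j$ has derivative at least $1/(2r_j)$ and varies by at most $2<\pi-4\theta$. The part of this interval where $\zeta_j<1/2$ therefore lies in a single interval of length $8\theta r_j=8\lambda r_{j+1}$. It meets at most $8\lambda+2\le10\lambda$ of the $\Lambda$ subintervals of rank $j+1$. Multiplying these proportions over $j\in J$ gives (iii). ∎

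**Theorem 3.** *Let $0<\alpha<1$ and $1\le p<n/\alpha$. Some problem on $B=[0,1]\times\mathbb R^n$ with continuous data and modulus $r^\alpha$ has a misleading Krotov function $\varphi$ of class $p$ that is infinitely differentiable outside a closed null set and satisfies*

$$|\varphi(t,y)-\varphi(t,\tilde y)|\le C\frac{r^{1-\alpha}}{\log(1/r)},\qquad 0<r=|y-\tilde y|\le\tfrac12 .\tag{13}$$

**Proof.** Choose $\varepsilon>0$ so that $\beta:=1-12n\varepsilon>\alpha p/n$. Apply Lemma 6 with $\Lambda$ so large that

$$\vartheta:=2^n(10\lambda/\Lambda)^{\beta n}<\Lambda^{-\alpha p}.\tag{14}$$

For $y=(y^1,\dots,y^n)$ put $\mathbf b(t,y)=(b(t,y^1),\dots,b(t,y^n))$, and now let $X=\partial_t+\mathbf b\cdot\nabla$, where $\nabla$ is the gradient in $y$. The averages

$$H_j=\frac1n\sum_{m=1}^nG_j(t,y^m),\qquad Z_j=\frac1n\sum_{m=1}^n\zeta_j(t,y^m)$$

satisfy (i) and (ii) in place of $G_j$ and $\zeta_j$.

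Let $M$ be a large integer. The constants $C$ below do not depend on $M$ or $j$. Put

$$w_0=0,\qquad w_j=\frac{Z_1+\dots+Z_j}{j+M},\qquad\text{so that}\qquad w_j-w_{j-1}=\frac{Z_j-w_{j-1}}{j+M}.\tag{15}$$

*The exceptional set.* Let $P_j=\{w_j\le3\varepsilon\}$. Suppose $j\ge M$ and $(t,y)\in P_j$. Then $\sum_{i\le j}\zeta_i(t,y^m)\le6n\varepsilon j$ for every $m$. Hence, for every $m$, at least $\beta j$ indices $i\le j$ satisfy $\zeta_i(t,y^m)<1/2$. Each coordinate admits at most $2^j$ such index sets. By (iii), every time section of $P_j$ has measure at most $\vartheta^j$ in each unit lattice cube. Thus $P=\bigcap_jP_j$ is a closed null set.

*The function.* Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\varepsilon]$ and to $1$ on $[2\varepsilon,\infty)$. Define $k_0=1$ and

$$k_j=\prod_{i=1}^j\big(1-\Psi(w_i-\varepsilon)\big),\qquad A_j=\frac{k_{j-1}\Psi'(w_{j-1})}{j+M},\qquad g_j=A_jH_j,\qquad g=\sum_{j\ge1}g_j .$$

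By (ii) and summation of geometric series, $r_i|\nabla w_i|+\tau_i|Xw_i|\le C/(i+M)$. Sum once more, using $(j+M)/(i+M)\le1+j-i$ for $i\le j$. This gives

$$0\le A_j\le\frac C{j+M},\qquad r_j|\nabla A_j|+\tau_j|XA_j|\le\frac C{(j+M)^2}.\tag{16}$$

Since $|XH_j|\le2$ and $\mathbf b$ is bounded, it follows that

$$|g_j|\le\frac{Cr_j^{1-\alpha}}{j+M},\qquad|\nabla g_j|+|\partial_tg_j|\le\frac{Cr_j^{-\alpha}}{j+M}.$$

In particular, $g$ is continuous and $|g|\le C/M$. If $r_{j+1}<r=|y-\tilde y|\le r_j$ with $j\ge1$, then

$$|g(t,y)-g(t,\tilde y)|\le Cr\sum_{i\le j}\frac{r_i^{-\alpha}}i+C\sum_{i>j}\frac{r_i^{1-\alpha}}i\le\frac{Cr^{1-\alpha}}j .$$

So $g$ satisfies (13).

The function $g_j$ is supported in $P_{j-1}$. For $j>M$, the $L^p$ norms of its first derivatives over $[0,1]$ times a unit lattice cube are therefore at most $C(\Lambda^{\alpha p}\vartheta)^{j/p}$. By (14) these bounds are summable, so $g\in W^{1,p}$ on bounded parts of $B$.

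Near a point outside $P$, some $w_i$ exceeds $3\varepsilon$, and there $k_j=0$ for all $j\ge i$. Hence outside $P$ the series is locally finite and $g$ is smooth.

*The inequality.* Note that $A_j=0$ unless $w_{j-1}\ge\varepsilon$. Using (i), (ii), (16), then (15) and Taylor's formula, we get

$$\begin{aligned}Xg_j&\ge A_j(Z_j-\varepsilon)-C(j+M)^{-2}\\&\ge A_j(Z_j-w_{j-1})-C(j+M)^{-2}\\&=k_{j-1}\Psi'(w_{j-1})(w_j-w_{j-1})-C(j+M)^{-2}\\&\ge k_{j-1}\big[\Psi(w_j)-\Psi(w_{j-1})\big]-C(j+M)^{-2}.\end{aligned}$$

Fix a point outside $P$. There $k_j=0$ for large $j$, and $\Psi(w_0)=0$. Moreover, $k_j\ne k_{j-1}$ only if $w_j>2\varepsilon$, in which case $\Psi(w_j)=1$. Summation by parts gives

$$\sum_{j\ge1}k_{j-1}\big[\Psi(w_j)-\Psi(w_{j-1})\big]=\sum_{j\ge1}(k_{j-1}-k_j)\Psi(w_j)=\sum_{j\ge1}(k_{j-1}-k_j)=1 .$$

Thus $Xg\ge1-C/M$ outside $P$.

Choose $M$ so that $Xg\ge1/2$ outside $P$ and $|g|\le1/8$ everywhere, and put $\varphi=t/2-g$. Then $X\varphi\le0$ outside $P$, while $\varphi(1,y)-\varphi(0,\tilde y)\ge1/4$ for all $y,\tilde y$. So (11) holds for every solution of $\dot y=\mathbf b$ on $[0,1]$. Such solutions exist by Peano's theorem, since $\mathbf b$ is bounded and continuous. ∎

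In this example the conclusion of Theorem 1 fails along every trajectory.

## 5. The case of a state constraint with boundary

We now allow trajectories to run along the boundary of $B$. The inequality $R\le\mu$ is still required only almost everywhere in the interior. Let $n\ge2$ and $\gamma\ge1$.

**Definition 3.** The set $B$ satisfies the *$\gamma$-cusp condition* if each of its points has a neighborhood $W$, orthonormal coordinates $x=(x',x^n)$ in $\mathbb R^n$ and a number $c>0$ with the following property. For

$$U=\{x:\ 0<x^n<c,\ |x'|<c\,(x^n)^\gamma\},$$

one has $(t,y+x)\in\operatorname{int}B$ whenever $(t,y)\in W\cap B$, $t_0<t<t_1$ and $x\in\overline U\setminus\{0\}$.

For example, this holds for $B=[t_0,t_1]\times\overline\Omega$ when $\Omega$ is locally the region above the graph of a Hölder function of exponent $1/\gamma$.

**Theorem 4.** *Let $B$ satisfy the $\gamma$-cusp condition, let the problem have modulus $\omega$, and let $\varphi$ be a Krotov function of class $p$. The conclusions of Theorem 1 hold in each of the following cases:*

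(a′) *$p=\infty$, or $\displaystyle\int_0^1\frac{r^{\gamma(n-1)}}{\omega(r)^p}\,dr=\infty$;*

(b′) *$\gamma=1$ and $\omega(r)\le Lr$ for some $L$.*

*If $\gamma$, $\omega$, $p$ satisfy neither condition, then some problem with continuous data, modulus $\omega$ and the $\gamma$-cusp condition has a misleading Krotov function of class $p$.*

**Proof.** As before, it suffices to prove (4) on short intervals, now with $U$ from Definition 3. Condition (a′) implies $1/\omega(|x|)\notin L^p(U)$, so Lemma 2 applies.

Under (b′) there are a unit vector $e$ and $c_1\in(0,1)$ such that $U$ contains the ball $E=\{|x-\varepsilon e|\le c_1\varepsilon\}$ for all small $\varepsilon>0$. On $E$ we have $\omega(|x|)\le2L\varepsilon$. By subdividing the interval, which leaves $C_0$ unchanged, we may assume $t''-t'<c_1/(4C_0L)$. Given $\delta>0$, replace the last term of (8) by

$$k\Big(\frac{2|x-\varepsilon e|}{c_1\varepsilon}-2+\frac{4C_0L}{c_1}(t-t')\Big).$$

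This term vanishes near $x=\varepsilon e$ and equals $\max\psi-\min\psi$ on $\partial E$. The resulting function satisfies $\chi_t-C_0\omega(|x|)|\chi_x|\ge\delta$ on $E$. For small $\varepsilon$, Lemma 3 therefore gives

$$\psi(t'',\varepsilon e)\le\psi(t',0)+\delta(1+t''-t').$$

Let $\varepsilon\to0$ and then $\delta\to0$.

Now suppose neither condition holds. Take

$$B=[0,1]\times\{y:\ y^n\ge0,\ |y'|\le(y^n)^\gamma\}.$$

This set satisfies Definition 3 with $c=1/2$, since $r^\gamma$ is superadditive. Put

$$b=(\omega(y^n),0,\dots,0),\qquad\varphi=t-\frac{y^1}{\omega(y^n)},\qquad\varphi(t,0)=t .$$

The ratio $\omega(r)/r$ is nonincreasing, so the failure of (b′) implies $r^\gamma/\omega(r)\to0$ as $r\to0$. Hence $\varphi$ is continuous on $B$. It is locally Lipschitz in the interior, and $\omega'(r)\le\omega(r)/r$ gives $|\varphi_y|\le2/\omega(y^n)$ almost everywhere for $y^n\le1$. By the failure of (a′), $\varphi_y\in L^p$ on compact subsets of $B$. Finally, $\varphi_t+\varphi_y\cdot b=0$ almost everywhere, so (11) holds with $y^*\equiv0$. ∎

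For instance, let $\omega(r)=r\log(1/r)$ near $0$. Then $p=1$ suffices for open $B$, whereas under the cone condition $\gamma=1$ the exact requirement is $p>n$.

## 6. Some consequences

Under the hypotheses of Theorem 1, or of Theorem 4 in cases (a′) and (b′), every element of $D$ satisfies the error estimate $0\le I-\inf_DI\le I-l$.

Next, suppose that in Theorem 1 the set $Q$ is fixed, $f$ and $f^0$ are continuous, and $\mu=0$. Then $\varphi$ is a viscosity subsolution of $\sup_uR=0$ in $\operatorname{int}B$. Indeed, let $\chi\in C^1$, and let $\varphi-\chi$ have a local maximum at an interior point. For each constant control, Peano's theorem gives a trajectory arriving at that point. The proof of (4) is local and applies along this trajectory. Dividing by $t''-t'$ and passing to the limit gives $\chi_t+\chi_y\cdot f\le f^0$ at the point.

Finally, Theorem 1 applies to problems for which no locally Lipschitz function gives the exact bound. Let $1/2<\alpha<1$ and $B=[0,1]\times\mathbb R$, and consider

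$$\dot y=u^2+|y|^\alpha,\quad u\in\mathbb R,\quad y_0\le0,\quad y_1=0,\qquad I=\int_0^1u\,dt+\sqrt{2|y_0|}.$$

Put $\varphi=-\sqrt{(1+t)y}$ for $y\ge0$ and $\varphi=\sqrt{(2-t)|y|}$ for $y\le0$. For $y\ne0$ let $A=-\varphi_y>0$. Then $\varphi_t=-1/(4A)$, and

$$R=-A\Big(u+\frac1{2A}\Big)^2-A|y|^\alpha\le0 .$$

Thus $\varphi$, with $\mu=0$, is a Krotov function of class $p=1/\alpha<2$, and $l=0$. The endpoint case of (a) shows that the zero process is optimal.

Suppose some locally Lipschitz Krotov function also gave $l=0$. Then $\varphi(1,0)-\varphi(0,0)\ge\int_0^1\mu\,dt$. Take the process that rests at $0$ until time $1-h$ and then uses $u=-\sqrt h$. Since $2\alpha>1$, it has $0\le y(1)\le2h^2$ for small $h$. Monotonicity of (10) gives

$$\varphi(1,y(1))-\varphi(1,0)\le-h^{3/2},$$

which contradicts the Lipschitz condition as $h\to0$.

## REFERENCES CITED

1. M. M. Khrustalev, On sufficient conditions for an absolute minimum, *Dokl. Akad. Nauk SSSR* (1967).
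2. V. F. Krotov, *Avtomatika i telemekh.*, **23**, 12, 1571 (1962).
3. V. G. Boltyanskii, *Izv. AN SSSR, ser. matem.*, **28**, 3, 481 (1964).
4. B. Piccoli, H. J. Sussmann, *SIAM J. Control Optim.*, **39**, 359 (2000).
5. M. Garavello, *SIAM J. Control Optim.*, **42**, 1623 (2003); arXiv:math/0109034.
6. F. H. Clarke, R. B. Vinter, *SIAM J. Control Optim.*, **21**, 856 (1983).
7. H. Frankowska, *SIAM J. Control Optim.*, **31**, 257 (1993).
8. M. Bardi, I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*, Birkhäuser, 1997.
9. R. J. DiPerna, P.-L. Lions, *Invent. Math.*, **98**, 511 (1989).
10. L. Ambrosio, P. Bernard, Uniqueness of signed measures solving the continuity equation for Osgood vector fields, arXiv:0807.1592 (2008).
11. U. S. Fjordholm, O. I. H. Mæhlen, Transport equations for Osgood velocity fields, arXiv:2502.11531 (2025).
12. G. De Philippis, L. Franchi, Osgood meets Ambrosio–DiPerna–Lions, arXiv:2607.28118 (2026).
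13. C. Fefferman, P. Shvartsman, Sharp finiteness principles for Lipschitz selections, *Geom. Funct. Anal.*, **28**, 1641 (2018); arXiv:1801.00325.
14. L. C. Young, *Acta Math.*, **67**, 251 (1936).
15. P. Constantin, W. E, E. S. Titi, *Comm. Math. Phys.*, **165**, 207 (1994).
16. S. Modena, L. Székelyhidi, Jr., Non-uniqueness for the transport equation with Sobolev vector fields, *Ann. PDE*, **4**, 18 (2018).
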